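\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Dis}{\operatorname{Dis}}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}

\title{Optimality of Sub-network Laplace Approximations for Arbitrary Curvature:\\ Exact Guarantees and Their Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sub-network Laplace approximations make uncertainty quantification affordable by treating only a few of a network's $p$ parameters as random, and they lose predictive variance in doing so. Raha, Khare and Patra proved that their Gradient-Laplace method minimizes this loss over all sub-networks of size $k$. They assume that the gradient second-moment matrix $\Lambda$ is diagonal plus permutation-invariant, that its diagonal is well separated, and that the sample size $N$ satisfies $k^3\log p=o(N)$. We remove the structural and separation assumptions. For \emph{every} $\Lambda$, a polynomial-time method, \emph{Volume-Laplace}, selects $2k+2$ parameters whose loss is, with probability tending to one, at most that of the best $k$ parameters. The inequality has no remainder term. With $(2+\eta)k+O(1)$ parameters, $k\log(ep/k)=o(N)$ suffices. The factor $2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and the sample size is optimal up to the logarithm. We also show that Gradient-Laplace itself beats every sub-network of size $k$ once its size is multiplied by a condition number, which equals one in the original setting. Both guarantees rest on a sharp stability theorem for increments of the predictive variance.
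\end{abstract}

\section{Introduction}

Decisions based on a neural network often depend on how uncertain its predictions are. The Laplace approximation \cite{mackay} supplies this information through a Gaussian posterior, at the cost of inverting a $p\times p$ precision matrix. The \emph{sub-network Laplace} approach \cite{dax} inverts only the principal submatrix indexed by a small set $S$, and so raises the question of how to choose $S$.

Raha, Khare and Patra \cite{rkp} made this question precise. They defined the idealized predictive variance $IPV(S)$, proved that it increases with $S$, and measured a sub-network by its shortfall $\Dis(S)=IPV_{full}-IPV(S)$. Their optimality theorem \cite[Theorem 2]{rkp} states that the $k$ parameters with the largest mean squared gradients minimize $\Dis$ with probability tending to one. It requires equal prior variances, a separation condition, $k^3\log p=o(N)$, and membership of the gradient second-moment matrix $\Lambda$ in a class $\mathcal C_{PI}$. The last requirement forces all off-diagonal entries of $\Lambda$ to be equal. Their Theorem 3 allows diagonally dominant $\Lambda$, but needs a gap in the diagonal and covers only some competitors.

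Maximizing $IPV$ is an instance of Bayesian A-optimal design. For that problem, greedy selection has approximation ratios that depend on the signal-to-noise ratio \cite{bian,chamon,mussmann}. Convex relaxation \cite{joshi} followed by determinantal rounding \cite{nst,dlm}, and local search \cite{madan}, are nearly optimal when $k$ is much larger than the dimension or the effective dimension. These results take the matrix as known and bound a ratio of variances. Such a bound does not give the conclusion of \cite{rkp}, because $\Dis$ is a difference of variances and may be arbitrarily smaller than either term.

We obtain that conclusion for arbitrary $\Lambda$ by enlarging the sub-network, and we determine how much enlargement is needed. First, we prove that a multiplicative error in $\Lambda$ changes \emph{every increment} of $IPV$ by at most the same factor (Theorem~\ref{stab}). A few extra parameters can therefore absorb all of the estimation error. Our main result (Theorem~\ref{main} and Corollary~\ref{cor}) uses this to show that $2k+2$ parameters, chosen from the data in polynomial time, do at least as well as the best $k$. The same principle extends the optimality of Gradient-Laplace beyond $\mathcal C_{PI}$ (Theorem~\ref{grad}). Finally, we prove that the factor $2$ cannot be lowered in polynomial time (Theorem~\ref{lower}).

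The closest algorithmic work is that of Derezi\'nski, Liang and Mahoney \cite{dlm}. They round a fractional design to a random set that is as good in expectation, and whose expected size exceeds the budget by at most the effective dimension of the design. Our rounding step is a fixed-size, deterministic form of their idea. It uses a volume sampling identity of Rodomanov and Kropotov \cite{rk} and is derandomized as in \cite{nst}. Paying a condition number in sparsity is a familiar idea in sparse regression \cite{ssz}, where selection by marginal scores has also been analyzed through sparse eigenvalues \cite{daskempe}.

Section~\ref{setup} fixes notation and Section~\ref{method} describes the method. Section~\ref{theory} states the results and Section~\ref{examples} gives examples. All proofs are in the appendix.

\section{Setup}\label{setup}

A network $f_\theta$, $\theta\in\mathbb R^p$, is fitted to $N$ observations with independent inputs $x_n\sim F_{in}$ and noise variance $\sigma_0^2$. The prior is Gaussian with diagonal precision $V\succ0$. We write $[p]=\{1,\dots,p\}$, $B_S$ for the principal submatrix of $B$ indexed by $S$, and $\one_S$ for the indicator vector of $S$.

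\subsection{Linearized Laplace Approximation}

Let $g(x)$ be the gradient of $f_\theta(x)$ at the MAP estimate $\hat\theta$. The Gauss--Newton precision matrix and the sub-network predictive variance at $x^*$ are
\[
\Omega=V+\sigma_0^{-2}\sum_{n=1}^N g(x_n)g(x_n)^T,\qquad PV(S)=g_S(x^*)^T\Omega_S^{-1}g_S(x^*).
\]

\subsection{Idealized Predictive Variance}

As in \cite{rkp}, let $\bar g$ be the gradient at the limit $\bar\theta$ of $\hat\theta$, and let $\Lambda=E[\bar g(x)\bar g(x)^T]$. The idealized predictive variance is
\[
IPV(S)=\frac{\sigma_0^2}{N}\,d(S),\qquad d(S)=\tr\big[A_S(I+A_S)^{-1}\big],\qquad A=\frac{N}{\sigma_0^2}V^{-1/2}\Lambda V^{-1/2}.
\]
The quantity $d(S)\in[0,|S|]$ is the effective dimension of the sub-network. With $\Dis(S)=IPV([p])-IPV(S)$, the inequality $\Dis(S)\le\Dis(T)$ is equivalent to $d(S)\ge d(T)$. For other positive semidefinite matrices $\Lambda'$ and $\hat\Lambda$ we write $A',d'$ and $\hat A,\hat d$. The symbol $\Dis$ always refers to the true $\Lambda$.

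We call $\Lambda'$ \emph{$(\kappa,s)$-close} to $\Lambda$, where $\kappa\ge1$, if
\[
\kappa^{-1}\Lambda_U\preceq\Lambda'_U\preceq\kappa\Lambda_U\qquad\text{whenever }|U|\le s.
\]
The class $\mathcal C_{PI}$ consists of sums of a positive diagonal matrix and a permutation-invariant positive semidefinite matrix. We keep the labels of two assumptions from \cite{rkp}.
\begin{itemize}
\item[(A1)] $k^3\log p/N\to0$.
\item[(A4)] For a constant $K_0$ and all $u\in\mathbb R^p$, the sub-Gaussian norm of $u^T\bar g(x)$ is at most $K_0(u^T\Lambda u)^{1/2}$.
\end{itemize}

\section{Proposed Method}\label{method}

\paragraph{Volume-Laplace Method.}
The input is a positive semidefinite estimate $\hat\Lambda$ and a size $m$ with $2\le m\le p$. (If a larger size is requested, we return $[p]$.) We first allow parameter $i$ to keep a fraction $w_i\in[0,1]$ of its prior variance. With $W=\diag(w)$, the resulting normalized posterior covariance and effective dimension are
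\[
Q(w)=W^{1/2}\big(I+W^{1/2}\hat AW^{1/2}\big)^{-1}W^{1/2},\qquad F(w)=\tr[\hat AQ(w)].
\]
The function $F$ is concave, and $F(\one_S)=\hat d(S)$. Rounding $w$ without loss takes about $\|w\|_1+F(w)$ parameters. The cost of rounding is thus the objective itself, so we may cap the objective at the unused budget and still have a concave program.

To round, put $M=I+\hat A$ and fix a matrix $\Gamma\succeq0$. Let $a(w)$ and $b(w)$ be the coefficients of $t^m$ and $t^m\tau$ in the polynomial
\begin{equation}\label{gen}
\det\big(I-W+tW(M+\tau\Gamma)\big).
\end{equation}
The ratio $b(w)/a(w)$ is the mean of $\tr[\Gamma Q(\one_S)]$ under a weighted volume sampling of $S$. Algorithm~\ref{alg} fixes the coordinates one at a time without lowering this mean.

\begin{algorithm}[h]
\caption{Volume-Laplace Algorithm}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Require} estimate $\hat\Lambda$; size $m$
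\State \textbf{Compute} $\hat A$ and set $\Gamma=\hat A$.
\State \textbf{Compute} a maximizer $w\in[0,1]^p$ of $\min\{F(w),\,m-1-\|w\|_1\}$.
\State \textbf{If} $w$ has at most $m$ nonzero entries, \textbf{return} any set of size $m$ containing its support.
\State \textbf{For} $i=1,\dots,p$, reset $w_i$ to a value in $\{0,1\}$ that maximizes $b(w)/a(w)$ subject to $a(w)>0$.
\State \textbf{Return} the support of $w$.
\end{algorithmic}
\end{algorithm}

We denote the output by $S_{VL,m}$. The Gradient-Laplace set $S_{GrL,m}$ of \cite{rkp} indexes the $m$ largest diagonal entries of the empirical gradient second-moment matrix.

\paragraph{Computational Complexity.}
Step 4 needs $O(p)$ evaluations of $a$ and $b$, each obtained by interpolating the determinant \eqref{gen}. For rational $\hat A$, solving Step 2 to polynomially many bits preserves the exact guarantee below (Appendix~\ref{app:main}). The method therefore runs in deterministic polynomial time. It is much more expensive than Gradient-Laplace, and we have not tried to optimize its cost.

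\section{Theoretical Results and Guarantees}\label{theory}

Theorem 1 of \cite{rkp} shows that the increments of $IPV$ are nonnegative. Our first result (proof in Appendix~\ref{app:stab}) shows that each increment, however small, is determined to the same relative accuracy as $\Lambda$.

\begin{theorem}\label{stab}
Let $S\subseteq U\subseteq[p]$, and suppose that $\kappa^{-1}\Lambda_U\preceq\Lambda'_U\preceq\kappa\Lambda_U$ with $\kappa\ge1$. Then
\[
0\le\kappa^{-1}\big[d(U)-d(S)\big]\le d'(U)-d'(S)\le\kappa\big[d(U)-d(S)\big].
\]
\end{theorem}

The factor $\kappa$ is sharp: take $\Lambda'=\kappa\Lambda$ and let $\Lambda\to0$. Bounding $d'(U)$ and $d'(S)$ separately would give an error of order $(\kappa-1)d(U)$, which can be far larger than the increment.

Our main result (proof in Appendix~\ref{app:main}) makes no structural assumption.

\begin{theorem}\label{main}
Let $\Lambda\succeq0$ and the prior variances be arbitrary. If $\hat\Lambda$ is $(\kappa,2m)$-close to $\Lambda$, then
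\[
\Dis(S_{VL,m})\le\Dis(T)\qquad\text{for every $T$ with}\quad\kappa^2\Big(|T|+\kappa\,d(T)+\tfrac32\Big)\le m.
\]
\end{theorem}

The algorithm does not need to know $\kappa$. For $\kappa$ near one, it matches a competitor $T$ with about $|T|+d(T)\le2|T|$ parameters. The relative overhead vanishes for large competitors whose effective dimension is small compared with their size. Applying the theorem to a sample gives the following (proof in Appendix~\ref{app:cor}).

\begin{corollary}\label{cor}
Assume (A4), and let $\hat\Lambda=N^{-1}\sum_n\bar g(x_n)\bar g(x_n)^T$. For arbitrary $\Lambda$ and $V$, which may vary with $N$,
\[
P\Big(\Dis(S_{VL,m})\le\min_{|T|=k}\Dis(T)\Big)\to1
\]
in each of the following cases:
\begin{itemize}
\item[(a)] (A1) holds and $m=2k+2$;
\item[(b)] $k\log(ep/k)=o(N)$ and $m=\lceil(2+\eta)k\rceil+2$ for a fixed $\eta>0$.
\end{itemize}
\end{corollary}

Here the observed gradients are identified with $\bar g$, as they are in the proof of \cite[Theorem 2]{rkp}. Appendix~\ref{app:cor} shows that the corollary also holds with $g$ in place of $\bar g$ in $\hat\Lambda$, under the conditions used in \cite{rkp} to justify $IPV$.

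We next return to Gradient-Laplace (proof in Appendix~\ref{app:grad}).

\begin{theorem}\label{grad}
Let $V=cI$. Suppose that some $\Lambda'\in\mathcal C_{PI}$ is $(\kappa,2m)$-close to $\Lambda$, and that $S_{GrL,m}$ indexes $m$ largest diagonal entries of $\Lambda'$. Then
\[
\Dis(S_{GrL,m})\le\Dis(T)\qquad\text{for every $T$ with}\quad\kappa^2|T|\le m.
\]
\end{theorem}

In the setting of \cite[Theorem 2]{rkp}, Gradient-Laplace finds the largest diagonal entries of $\Lambda$ with probability tending to one. Taking $\Lambda'=\Lambda$, $\kappa=1$ and $m=k$ thus recovers the optimality statement of that theorem.

For a new case, suppose that the principal submatrices of order at most $2m$ of $\diag(\Lambda)^{-1/2}\Lambda\diag(\Lambda)^{-1/2}$ have eigenvalues in $[\lambda_-,\lambda_+]$, with $\lambda_->0$. Under (A4) and $\log p=o(N)$, Bernstein's inequality gives $\max_i|\hat\Lambda_{ii}/\Lambda_{ii}-1|=o_P(1)$. We may then take $\Lambda'=\sqrt{\lambda_-\lambda_+}\diag(\hat\Lambda)$ and $\kappa^2=(1+o_P(1))\lambda_+/\lambda_-$. So, with probability tending to one, Gradient-Laplace with $m\ge(1+\eta)(\lambda_+/\lambda_-)k$ does at least as well as \emph{every} set of size $k$. No gap in the diagonal is needed. For the $\epsilon$-diagonally dominant matrices of \cite[Theorem 3]{rkp}, one can take $\lambda_\pm=1\pm\epsilon$.

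Neither the factor $2$ nor the growth of $N$ with $k$ can be avoided in general (proof in Appendix~\ref{app:lower}).

\begin{theorem}\label{lower}
Let $V=I$.
\begin{itemize}
\item[(a)] Fix $\zeta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm that is given $k$ and the exact rational matrix $A$ returns, with probability at least $2/3$ on every input, a set $S$ with $|S|\le(2-\zeta)k$ and $\Dis(S)\le\min_{|T|=k}\Dis(T)$.
\item[(b)] Let $N<k\le p$. Every rule that selects a set $S$ of size at most $m$ from $N$ independent $\mathcal N(0,\Lambda)$ gradients satisfies
\[
\inf_\Lambda P\Big(\Dis(S)\le\min_{|T|=k}\Dis(T)\Big)\le\frac mp\cdot\frac{k}{k-N}.
\]
\end{itemize}
\end{theorem}

By part (b), when $k=o(p)$ the sample size in Corollary~\ref{cor}(b) is optimal up to the factor $\log(ep/k)$. We do not know whether that factor is necessary.

Our last result (proof in Appendix~\ref{app:main}) dispenses with the idealization and allows any test inputs. Let $d_\Omega=\tr[(\Omega-V)\Omega^{-1}]\le N$ be the effective number of parameters of the fitted network.

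\begin{theorem}\label{actual}
For any fitted network, any finite set of test inputs and any $k$, one can find in polynomial time a set $S$ with $|S|\le k+\lceil d_\Omega\rceil+1$ such that the test average of $PV(S)$ is at least that of $PV(T)$ for every $|T|\le k$.
\end{theorem}

The results on $IPV$ also apply to the classification metric of \cite{rkp}. One sets $\sigma_0=1$ and multiplies each gradient by the Bernoulli standard deviation at its input.

\section{Illustrative Examples}\label{examples}

We report no numerical experiments. The two examples below are exact calculations with $V=I$.

\subsection{Example 1: Redundant Parameters}

Let $k\ge2$, and let $A$ be known and block diagonal, with blocks $3\,\one\one^T$ of order $2m$ and $2I$ of order $k$. Gradient-Laplace selects only from the first block. So does the Greedy-Laplace method of \cite{rkp}, which screens to the $2m$ largest diagonal entries. Both obtain $d(S)<1$, while the second block has $d(T)=2k/3$. Hence no size $m$ depending only on $k$ gives either method the guarantee of Corollary~\ref{cor}. Volume-Laplace obtains $d(S)\ge2k/3$ once $m\ge2k+2$.

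\subsection{Example 2: Inexact Curvature}

Let $p\ge m+k$, and suppose that a deterministic rule given $\hat A=\tau I$ returns a set $S$ of size $m$. Let the true $A$ be diagonal, equal to $\tau/\kappa$ on $S$ and to $\kappa\tau$ elsewhere. For a set $T$ of size $k$ disjoint from $S$, we have $d(S)/d(T)\to m/(\kappa^2k)$ as $\tau\to0$. The coefficient $\kappa^2$ of $|T|$ in Theorems~\ref{main} and~\ref{grad} is therefore best possible.

\begin{thebibliography}{99}\small
\bibitem{almss} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 1998.
\bibitem{bian} A. Bian, J. Buhmann, A. Krause and S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. \emph{ICML}, 2017.
\bibitem{chamon} L. Chamon and A. Ribeiro. Approximate supermodularity bounds for experimental design. \emph{NeurIPS}, 2017.
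\bibitem{darroch} J. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 1964.
\bibitem{daskempe} A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. \emph{ICML}, 2011.
\bibitem{dax} E. Daxberger, E. Nalisnick, J. Allingham, J. Antor\'an and J. M. Hern\'andez-Lobato. Bayesian deep learning via subnetwork inference. \emph{ICML}, 2021.
\bibitem{dlm} M. Derezi\'nski, F. Liang and M. Mahoney. Bayesian experimental design using regularized determinantal point processes. \emph{AISTATS}, 2020.
\bibitem{feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 1998.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{joshi} S. Joshi and S. Boyd. Sensor selection via convex optimization. \emph{IEEE Trans. Signal Process.}, 2009.
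\bibitem{mackay} D. MacKay. A practical Bayesian framework for backpropagation networks. \emph{Neural Computation}, 1992.
\bibitem{madan} V. Madan, M. Singh, U. Tantipongpipat and W. Xie. Combinatorial algorithms for optimal design. \emph{COLT}, 2019.
\bibitem{mussmann} S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.
\bibitem{nst} A. Nikolov, M. Singh and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. \emph{Math. Oper. Res.}, 2022.
\bibitem{rkp} S. Raha, K. Khare and R. K. Patra. Optimality of sub-network Laplace approximations: new results and methods. arXiv:2605.09075, 2026.
\bibitem{raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 1998.
\bibitem{rk} A. Rodomanov and D. Kropotov. A randomized coordinate descent method with volume sampling. \emph{SIAM J. Optim.}, 2020.
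\bibitem{ssz} S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.}, 2010.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section{Proofs of the Theoretical Results}

If $A$ is the Gram matrix of vectors $v_i\in\mathbb R^r$, then $A_S$ and $\sum_{i\in S}v_iv_i^T$ have the same nonzero eigenvalues. Hence
\begin{equation}\label{gram}
d(S)=r-\tr X_S^{-1},\qquad X_S=I_r+\sum_{i\in S}v_iv_i^T.
\end{equation}

\subsection{Proof of Theorem~\ref{stab}}\label{app:stab}

The hypothesis passes to subsets of $U$, so by telescoping we may assume $U=S\cup\{j\}$ with $j\notin S$. The case $A_U=0$ is trivial. Otherwise write $A_U=B^TB$, where $B$ has full row rank. The matrix $A'_U$ has the same kernel as $A_U$, so $A'_U=B^T\exp(H)B$ for a symmetric $H$ with $\|H\|\le\log\kappa$.

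For $t\in[0,1]$ let $v_i(t)$ be the columns of $\exp(tH/2)B$. Put $X=X_S(t)$, $v=v_j(t)$ and $u=X^{-1}v$. By \eqref{gram} and the Sherman--Morrison formula, the increment at time $t$ is
\[
\gamma(t)=\frac{\|u\|^2}{1+v^Tu}\ge0.
\]
If $v_j(0)=0$ it vanishes identically. Otherwise it is positive, and it suffices to prove $|\dot\gamma/\gamma|\le\|H\|$.

We have $\dot v=Hv/2$ and $\dot X=(HX+XH)/2-H$. Differentiating $Xu=v$ gives $\dot u=(X^{-1}-I/2)Hu$. Therefore
\[
\tfrac{d}{dt}\|u\|^2=u^T(2X^{-1}-I)Hu,\qquad \tfrac{d}{dt}\,v^Tu=u^THu.
\]
With $z=u/\|u\|$, it follows that
\[
\dot\gamma/\gamma=z^T\big(2X^{-1}-(1+\gamma)I\big)Hz.
\]
For $0<\xi\le1$, direct expansion gives
\[
1+2\gamma\Big(\frac\gamma\xi-1\Big)-(2\xi-1-\gamma)^2=\frac{\gamma^2+(1-\xi)(\gamma-2\xi)^2}{\xi}\ge0.
\]
The eigenvalues of $X^{-1}$ lie in $(0,1]$, and $\gamma\,z^TXz=v^Tu/(1+v^Tu)<1$. Thus
\[
\big\|\big(2X^{-1}-(1+\gamma)I\big)z\big\|^2\le1+2\gamma\,(\gamma\,z^TXz-1)\le1.
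\]
The Cauchy--Schwarz inequality now gives $|\dot\gamma/\gamma|\le\|H\|$. \hfill$\Box$

\medskip
We use the theorem through the following consequence.

\begin{lemma}\label{transfer}
Let $U=S\cup T$, and suppose that $\kappa^{-1}\Lambda_U\preceq\Lambda'_U\preceq\kappa\Lambda_U$. If $d'(S)\ge(1-\alpha)d'(T)+\alpha d'(U)$ for some $\alpha\in[1-\kappa^{-2},1]$, then $d(S)\ge d(T)$.
\end{lemma}

\begin{proof}
Two applications of Theorem~\ref{stab} give
\begin{align*}
d(U)-d(S)&\le\kappa[d'(U)-d'(S)]\le\kappa(1-\alpha)[d'(U)-d'(T)]\\
&\le\kappa^2(1-\alpha)[d(U)-d(T)]\le d(U)-d(T).\qedhere
\end{align*}
\end{proof}

\subsection{Proofs of Theorems~\ref{main} and~\ref{actual}}\label{app:main}

Let $\hat A$ be the Gram matrix of $v_1,\dots,v_p$. The Woodbury identity gives, for $h\in\mathbb R^p$,
\[
h^TQ(w)h=\min_y\Big\{\|y\|^2+\sum_iw_i(h_i-v_i^Ty)^2\Big\}.
\]
So $Q$ is concave and nondecreasing in the Loewner order, and taking $y=0$ shows $Q(w)\preceq W$. The matrix $Q(\one_S)$ is $M_S^{-1}$ padded with zeros.

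\begin{lemma}\label{round}
Let $\Gamma\succeq0$, and let $w\in[0,1]^p$ satisfy
\begin{equation}\label{budget}
\|w\|_1+F(w)\le m-1.
\end{equation}
Started at $w$, Steps 3--5 of Algorithm~\ref{alg} return a set $S$ with $|S|=m$ and $\tr[\Gamma Q(\one_S)]\ge\tr[\Gamma Q(w)]$.
\end{lemma}

\begin{proof}
If Step 3 returns, the claim follows from monotonicity. Otherwise, expand \eqref{gen} by rows:
\[
a(w)=\sum_{|S|=m}\pi_w(S),\qquad b(w)=\sum_{|S|=m}\pi_w(S)\tr[\Gamma Q(\one_S)],
\]
where $\pi_w(S)=\det M_S\prod_{i\in S}w_i\prod_{i\notin S}(1-w_i)$. More than $m$ entries of $w$ are nonzero and fewer than $m$ equal one, so $a(w)>0$. Both $a$ and $b$ are affine in each coordinate, and $b=0$ wherever $a=0$. Hence Step 4 keeps $a>0$ and never lowers $b/a$. It ends at some $\one_S$ with $|S|=m$, where $b/a=\tr[\Gamma Q(\one_S)]$. It remains to prove that, at the starting point,
\begin{equation}\label{mean}
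E\,Q(\one_S)\succeq Q(w)\qquad\text{when $S$ is drawn from the $m$-sets with law }\pi_w/a(w).
\end{equation}
Inequality \eqref{budget} is strict at $tw$ for $t<1$, so $w$ is a limit of points of $(0,1)^p$ satisfying \eqref{budget}. By continuity we may assume $w\in(0,1)^p$.

Put $Z=W(I-W)^{-1}$ and $L=Z^{1/2}MZ^{1/2}=O\diag(\lambda)O^T$, with $O$ orthogonal. Then $\pi_w(S)\propto\det L_S$, and
\[
Z^{1/2}(I+L)^{-1}Z^{1/2}=(W^{-1}+\hat A)^{-1}=Q(w).
\]
In particular,
\begin{equation}\label{size}
\sum_i\frac{\lambda_i}{1+\lambda_i}=\tr[MQ(w)]\le\|w\|_1+F(w)\le m-1.
\end{equation}
Let $e_m$ be the elementary symmetric polynomial, and let $\lambda_{-j}$ omit the $j$th entry. The function $\sum_{|S|=m}\det L_S=e_m(\lambda)$ is orthogonally invariant. Taking its gradient in $L$ gives the identity of \cite{rk},
\[
E\,Q(\one_S)=Z^{1/2}O\,\diag\Big(\frac{e_{m-1}(\lambda_{-j})}{e_m(\lambda)}\Big)_{j\le p}O^TZ^{1/2}.
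\]
Thus \eqref{mean} holds if $e_m(\lambda)\le(1+\lambda_j)e_{m-1}(\lambda_{-j})$ for each $j$. With $\mu=\lambda_{-j}$, this is equivalent to $e_m(\mu)\le e_{m-1}(\mu)$.

The last inequality is a form of Darroch's theorem \cite{darroch}; here is a direct proof. Suppose that $e_m(\mu)>e_{m-1}(\mu)$. Fix $i$, and recall that $e_l(\mu)=e_l(\mu_{-i})+\mu_ie_{l-1}(\mu_{-i})$. If $e_{m-1}(\mu_{-i})\le e_{m-2}(\mu_{-i})$, then Newton's inequalities give $e_m(\mu_{-i})\le e_{m-1}(\mu_{-i})$, and the recursion contradicts our supposition. Hence $e_{m-1}(\mu)>(1+\mu_i)e_{m-2}(\mu_{-i})$ for all $i$, and
\[
m-1=\sum_i\frac{\mu_ie_{m-2}(\mu_{-i})}{e_{m-1}(\mu)}<\sum_i\frac{\mu_i}{1+\mu_i}.
\]
This contradicts \eqref{size}.
\end{proof}

\paragraph{Proof of Theorem~\ref{main}.}
Let $\nu$ be the optimal value in Step 2. A maximizer satisfies \eqref{budget}, since otherwise shrinking it slightly would raise the objective. By Lemma~\ref{round}, the output $S=S_{VL,m}$ has $\hat d(S)\ge\nu$.

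Let $T$ be as in the theorem and put $U=S\cup T$, so that $|U|\le2m$. Let $\alpha\in[0,1]$ be the least multiple of $1/(2m)$ that is at least $1-\kappa^{-2}$. Put $w^\circ=(1-\alpha)\one_T+\alpha\one_U$. Concavity of $F$ gives
\begin{equation}\label{key}
\hat d(S)\ge\nu\ge\min\big\{(1-\alpha)\hat d(T)+\alpha\hat d(U),\ m-1-\|w^\circ\|_1\big\}.
\end{equation}
If the first term is the minimum, Lemma~\ref{transfer} yields $d(S)\ge d(T)$. Otherwise, since $\|w^\circ\|_1\le|T|+\alpha m$,
\[
\hat d(S)\ge m\kappa^{-2}-\tfrac32-|T|\ge\kappa\,d(T).
\]
Theorem~\ref{stab}, applied to $\emptyset\subseteq S$, then gives $d(S)\ge\hat d(S)/\kappa\ge d(T)$. \hfill$\Box$

\paragraph{Finite precision.}
Let $q$ be a common denominator of the entries of $\hat A$, and put $q_*=\prod_iqM_{ii}$. By Cramer's rule and Hadamard's inequality, every value $\hat d(S)=|S|-\tr M_S^{-1}$ has denominator at most $q_*$. The two outer members of \eqref{key} therefore differ by a rational number with denominator at most $2mq_*^3$. The inequality between them, which is all that we used, thus remains exact if $\hat d(S)\ge\nu-2\epsilon$ with $\epsilon=1/(5mq_*^3)$.

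The function $F(w)=\tr[\hat A(I+W\hat A)^{-1}W]$ is rational, and $0\le\partial_iF\le\hat A_{ii}$. The ellipsoid method \cite{gls} therefore finds, in polynomial time, a point $w$ of the cube with objective value $\nu'\ge\max(\nu-\epsilon,0)$. Bisection finds $t\in[0,1]$ with $\nu'-\epsilon\le F(tw)\le\nu'$. The point $tw$ satisfies \eqref{budget}, and rounding it gives $\hat d(S)\ge\nu-2\epsilon$.

\paragraph{Proof of Theorem~\ref{actual}.}
Take $\hat A=V^{-1/2}(\Omega-V)V^{-1/2}$, and let $\Gamma$ be the test average of $V^{-1/2}gg^TV^{-1/2}$. The test average of $PV(S)$ is then $\tr[\Gamma Q(\one_S)]$. Maximize the concave function $\tr[\Gamma Q(w)]$ over $w\in[0,1]^p$ with $\|w\|_1\le k$. Since $F(w)\le F(\one)=d_\Omega$, Lemma~\ref{round} applies with $m=k+\lceil d_\Omega\rceil+1$; if $m>p$, return $[p]$. For rational $\hat A$ and $\Gamma$, the denominator argument above again shows that polynomial precision suffices. \hfill$\Box$

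\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

We may assume $m\le p$. We use the following bound \cite[Theorem 4.6.1]{vershynin}. For $N$ independent, centered, isotropic vectors in $\mathbb R^r$ with sub-Gaussian norm at most $K_0$, the sample second-moment matrix is within $K_0^2\max(\rho,\rho^2)$ of $I$ in operator norm with probability at least $1-2e^{-t}$. Here $\rho=C\sqrt{(r+t)/N}$ and $C$ is an absolute constant.

Apply this to $\bar g_U$, whitened on the range of $\Lambda_U$ and multiplied by an independent random sign. The sign centers the vector and leaves its outer product unchanged. Take a union bound over the at most $(ep/m)^{2m}$ sets $U$ of size $\min(2m,p)$. In both cases of the corollary, $\hat\Lambda$ is then $(\kappa,2m)$-close to $\Lambda$ with
\[
\kappa=1+O_P\Big(\sqrt{m\log(ep/m)/N}\Big).
\]
This is $1+o_P(1/k)$ in case (a) and $1+o_P(1)$ in case (b). Either way, $\kappa^2(k+\kappa k+3/2)\le m$ with probability tending to one. Since $d(T)\le k$, Theorem~\ref{main} applies. \hfill$\Box$

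\paragraph{Gradients at the MAP estimate.}
Suppose in addition that the eigenvalues of $\Lambda$ are bounded below by a positive constant, and that (A2) and (A3) of \cite{rkp} hold. These assumptions give $\|\hat\theta-\bar\theta\|_\infty=o_P(k^{-2})$. They also give, with probability tending to one, $\|g(x)-\bar g(x)\|_\infty\le\|\hat\theta-\bar\theta\|_\infty h(x)$ for all $x$, where $Eh(x)^2=O(1)$ \cite[Appendix A.1]{rkp}. Uniformly over vectors $u$ with at most $2m$ nonzero entries,
\[
\frac1N\sum_n\big(u^T(g-\bar g)(x_n)\big)^2\le2m\|u\|^2\,\|\hat\theta-\bar\theta\|_\infty^2\,\frac1N\sum_nh(x_n)^2=o_P(k^{-3})\,u^T\Lambda u.
\]
By the triangle inequality, replacing $\bar g$ by $g$ in $\hat\Lambda$ changes $\kappa$ by $o_P(k^{-3/2})$. Both conclusions are preserved.

\subsection{Proof of Theorem~\ref{grad}}\label{app:grad}

After relabeling, $I+A'=\diag(y)+b\one\one^T$ with $y_1\ge\dots\ge y_p>1$ and $b\in\mathbb R$. As observed in \cite{rkp}, $A'_S\preceq A'_{[j]}$ for every set $S$ of size $j$ listed in increasing order. Hence $h(j):=d'([j])=\max_{|S|=j}d'(S)$. We claim that $h$ is concave.

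Put $s_j=\sum_{i\le j}y_i^{-1}$, $q_j=\sum_{i\le j}y_i^{-2}$ and $c_j=b/(1+bs_j)$. Here $1+bs_j=\det(I+A'_{[j]})/\prod_{i\le j}y_i>0$. Block inversion gives
\[
\rho_j:=1-[h(j+1)-h(j)]=\frac{1+c_j^2q_j}{y_{j+1}+c_j},
\]
where the denominator is a positive Schur complement. Fix $j\le p-2$ and abbreviate $y=y_{j+1}$, $c=c_j$ and $q=q_j$. Then $c_{j+1}=cy/(y+c)$ and $q_{j+1}=q+y^{-2}$. Moreover $0<y_{j+2}+c_{j+1}\le y+c_{j+1}=y(y+2c)/(y+c)$. Therefore
\[
\rho_{j+1}-\rho_j\ge\frac{(y+c)^2+c^2+c^2y^2q}{y(y+c)(y+2c)}-\frac{1+c^2q}{y+c}=\frac{2c^2(1-cqy)}{y(y+c)(y+2c)}.
\]
If $b\le0$, then $cqy\le0$. If $b>0$, then $cqy\le cs_j<1$. So $\rho_{j+1}\ge\rho_j$, which proves the claim.

Extend $h$ linearly between integers. Let $S=S_{GrL,m}$, $U=S\cup T$ and $\alpha=1-\kappa^{-2}$. Then $|U|\le2m$ and $(1-\alpha)|T|+\alpha|U|\le|T|+\alpha m\le m$. Since $h$ is concave and nondecreasing,
\[
(1-\alpha)d'(T)+\alpha d'(U)\le h\big((1-\alpha)|T|+\alpha|U|\big)\le h(m)=d'(S).
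\]
Lemma~\ref{transfer} completes the proof. \hfill$\Box$

\subsection{Proof of Theorem~\ref{lower}}\label{app:lower}

Every $A\succeq0$ arises from a linear model with Gaussian inputs, so we construct $A$ directly.

For part (a) we reduce from Label Cover. An instance is a biregular bipartite graph with a map $\pi_{e,v}:\Sigma\to\Sigma$ for each edge $e$ and each endpoint $v$. A labeling $\ell$ satisfies $e=\{u,v\}$ if $\pi_{e,u}(\ell(u))=\pi_{e,v}(\ell(v))$. We use the following standard theorem \cite{almss,raz,feige}. For every $\gamma>0$ there is a finite alphabet $\Sigma$, with $|\Sigma|\ge2$, for which it is NP-hard to distinguish \emph{yes} instances, where some labeling satisfies all edges, from \emph{no} instances, where no labeling satisfies more than a fraction $\gamma$.

\begin{lemma}\label{lc}
Fix $\delta$ with $1/\delta$ a positive integer. For small enough $\gamma$, a Label Cover instance can be mapped in polynomial time to a multiple $L$ of $1/\delta$ and vectors $a_1,\dots,a_n$, with $n\ge2L$, $\|a_i\|^2\le1+\delta$ and Gram matrix $K$, such that:
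\begin{itemize}
\item[(yes)] some set $J_0$ of size $L$ has $\sum_{i\in J_0}a_i=0$, and $K_{J_0}$ has at least $(1-\delta)L$ eigenvalues that are at least one;
\item[(no)] every set $J$ with $|J|\le L/\delta$ has $\one^T(I+K_J)^{-1}\one\le|J|/2+\delta L$.
\end{itemize}
\end{lemma}

\begin{proof}
Let the two sides have $n_1$ and $n_2$ vertices. Replace each left vertex by $n_2/\delta$ copies, each right vertex by $n_1/\delta$ copies, and each edge by all edges between the corresponding copies. Choosing a random copy of each vertex shows that the optimal satisfied fraction is unchanged. The new graph is regular, of degree $\Delta$ say, and has $L=2n_1n_2/\delta$ vertices. Its adjacency matrix $\mathcal A$ has rank at most $n_1+n_2\le\delta L$. For each vertex $v$ and label $\ell$, define
\[
a_{v,\ell}=\Big(\pm\Delta^{-1/2}\sum_{e\ni v}\be_{(e,\pi_{e,v}(\ell))},\ \sqrt\delta\,(\be_v-\one/L)\Big).
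\]
Here the $\be$'s are standard basis vectors, and the sign is $+$ on the left side and $-$ on the right.

In a yes instance, the vectors of a satisfying labeling sum to zero. Their Gram matrix dominates $I-\mathcal A/\Delta$, which has eigenvalue one with multiplicity at least $(1-\delta)L$.

In a no instance, fix $J$ with $|J|\le L/\delta$. It assigns a list of labels to each vertex. Call an edge \emph{bad} if some choice from the lists of its endpoints satisfies it. For any $h>0$, at most a fraction $2/(\delta h)$ of the edges touch a vertex whose list is longer than $h$. Drawing labels uniformly from the lists satisfies every other bad edge with probability at least $h^{-2}$. So the fraction $\rho$ of bad edges is at most $2/(\delta h)+h^2\gamma$. We take $h=32/\delta^5$ and $\gamma=\delta^4/(16h^2)$, which gives $\rho\le\delta^4/8$.

Let $c=(I+K_J)^{-1}\one$ and $q=\one^Tc=c^T(I+K_J)c\le L/\delta$. Let $P_v$ be the sum of the entries of $c$ at vertex $v$. The second component of $\sum_ic_ia_i$ gives $\delta\sum_v(P_v-q/L)^2\le q$, and hence $\sum_vP_v^2\le2L/\delta^2$. For an edge $e=\{u,v\}$, let $J_e$ be the part of $J$ at $u$ and $v$, and put $r_e=\sum_{(x,\ell)\in J_e}\pm c_{x,\ell}\,\be_{\pi_{e,x}(\ell)}$. Then
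\[
q=2\,\one^Tc-c^TK_Jc-\|c\|^2\le\frac1\Delta\sum_{e=\{u,v\}}\Big[2(P_u+P_v)-\|r_e\|^2-\sum_{i\in J_e}c_i^2\Big].
\]
Suppose that $e$ is not bad and $J_e\ne\emptyset$. The two endpoints then contribute to disjoint coordinates of $r_e$, which has at most $|J_e|$ nonzero entries. By Cauchy--Schwarz, each subtracted term is at least $(P_u+P_v)^2/|J_e|$, so the bracket is at most $|J_e|/2$. This bound also holds if $J_e=\emptyset$. The edges that are not bad therefore contribute at most $|J|/2$. By Cauchy--Schwarz again, the bad edges contribute at most
\[
\frac2\Delta\sqrt{\rho L\Delta}\,\Big(\Delta\sum_vP_v^2\Big)^{1/2}\le\frac{2L\sqrt{2\rho}}{\delta}\le\delta L.\qedhere
\]
\end{proof}

Recall that an $i\times j$ standard Gaussian matrix $G$ with $j\ge i+2$ has $E\tr(GG^T)^{-1}=i/(j-i-1)$.

\begin{lemma}\label{res}
Let $Y$ be a $D\times m$ matrix with independent $\mathcal N(0,C)$ rows, where $3\le D<m$ and $\tr C\le(1+\delta)m$. If $\beta>0$ and
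\begin{equation}\label{cond}
(1+\delta)(m-D+1)+\beta^{-2}\frac{m-1}{m-D}\le D-2,
\end{equation}
then $E(I+\beta^2Y^TY)^{-1}\preceq(I+C)^{-1}$.
\end{lemma}

\begin{proof}
We may take $C=\diag(\lambda)$. The columns of $Y$ are then $\sqrt{\lambda_i}z_i$, where $Z=(z_1,\dots,z_m)$ is standard Gaussian. The off-diagonal entries of $(I+\beta^2Y^TY)^{-1}$ have mean zero by sign symmetry. Its $i$th diagonal entry is $y_i/(y_i+\lambda_i)$, where
\[
y_i=\frac1{z_i^TH_i^{-1}z_i},\qquad H_i=\beta^{-2}I+\sum_{l\ne i}\lambda_lz_lz_l^T.
\]
By Jensen's inequality it suffices to show $Ey_i\le1$.

Let $\psi(H)=1/(H^{-1})_{11}=\min_{u:\,u_1=1}u^THu$. The matrix $H_i$ is independent of $z_i$ and has a rotation-invariant law, so $Ey_i=E\psi(H_i)/(D-2)$. The map $\lambda\mapsto E\psi(\beta^{-2}I+\sum_l\lambda_lz_lz_l^T)$ is symmetric, concave and nondecreasing. Hence
\[
E\psi(H_i)\le E\psi\big(\beta^{-2}I+(1+\delta)ZZ^T\big).
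\]
Take $u=(1,-\hat u)$, where $\hat u$ is the least-squares coefficient of the first row of $Z$ on the other rows. Then $E\|Z^Tu\|^2=m-D+1$ and $E\|u\|^2=1+(D-1)/(m-D)$. So $E\psi(H_i)$ is at most the left side of \eqref{cond}.
\end{proof}

\paragraph{Proof of part (a).}
We may assume $\zeta\le1/2$. Apply Lemma~\ref{lc} with $\delta\le\zeta/30$, and set
\[
s=\frac{160n^4}{\delta^4},\qquad k=sL,\qquad D=(1-2\delta)k,\qquad m=\lfloor(2-\zeta)k\rfloor,\qquad\beta^2=\frac{20L}{\delta^2s}.
\]
Draw independent standard Gaussian matrices $G_1,\dots,G_s$ with $D$ rows. Let $A$ be the Gram matrix of the $p=sn$ vectors
\[
v_{t,i}=(\be_t,\ \beta G_ta_i)\in\mathbb R^s\times\mathbb R^D.
\]
By \eqref{gram}, minimizing $\Dis(S)$ is the same as minimizing $\tr X_S^{-1}$.

\emph{Yes instances.} Let $T=[s]\times J_0$, a set of size $k$. Since $\sum_{i\in J_0}a_i=0$, the matrix $X_T$ is block diagonal, with first block $(1+L)I_s$. The matrix $\sum_{i\in J_0}a_ia_i^T$ dominates a projection of rank $(1-\delta)L$. So the second block dominates $\beta^2GG^T$ for a $D\times(1-\delta)k$ standard Gaussian matrix $G$. We have $E\tr(GG^T)^{-1}=D/(\delta k-1)\le2/\delta$. By Markov's inequality, with probability at least $0.9$,
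\begin{equation}\label{yes}
\tr X_T^{-1}\le\frac sL+\frac{20}{\delta\beta^2}=(1+\delta)\frac sL.
\end{equation}

\emph{No instances.} Fix $S$ with $|S|=m$, and let $J_t=\{i:(t,i)\in S\}$. Call $t$ \emph{light} if $|J_t|\le L/\delta$. At least $(1-2\delta)s$ indices are light. Let $b_t\in\mathbb R^S$ be the indicator of $\{t\}\times J_t$. Let $Y$ have columns $G_ta_i$ for $(t,i)\in S$, and put
\[
R=(I+\beta^2Y^TY)^{-1},\qquad\Phi=\sum_{t\text{ light}}b_t^TRb_t.
\]
By block inversion, the leading $s\times s$ block of $X_S^{-1}$ is the inverse of $I+(b_t^TRb_{t'})_{t,t'}$. Consequently
\begin{equation}\label{no1}
\tr X_S^{-1}\ge\sum_{t\text{ light}}\frac1{1+b_t^TRb_t}\ge\frac{(1-2\delta)^2s^2}{s+\Phi}.
\end{equation}

The rows of $Y$ are independent $\mathcal N(0,C)$ vectors, where $C$ is block diagonal with blocks $K_{J_t}$. We have $m-D\ge k/2$ and $4\beta^{-2}\le\delta k$. The left side of \eqref{cond} is thus at most $(1-\zeta+5\delta)k$, while the right side is at least $(1-4\delta)k$. So \eqref{cond} holds, and Lemmas~\ref{res} and~\ref{lc} give
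\[
E\Phi\le m/2+\delta k.
\]

Let $B$ have the light $b_t$ as its columns. The gradient of $\Phi$ in $Y$ is $-2\beta^2YRBB^TR$. Since $\|\beta YR\|\le1/2$ and $\|R\|\le1$, its Frobenius norm is at most $\beta\|B^TB\|_F\le\beta n\sqrt s$. Also, $Y$ is a $\sqrt{2n}$-Lipschitz function of $(G_1,\dots,G_s)$. So $\Phi$ has squared Lipschitz constant at most $40Ln^3/\delta^2$, and the Gaussian concentration inequality yields
\[
P(\Phi>E\Phi+\delta k)\le\exp\Big(-\frac{\delta^4s^2L}{80n^3}\Big)\le e^{-2sn}.
\]
There are at most $2^{sn}$ sets $S$. With probability at least $0.9$, all of them have $\Phi\le(1-\zeta/2+2\delta)k$. Using $s\le\delta k$ in \eqref{no1}, we obtain
\begin{equation}\label{no2}
\tr X_S^{-1}\ge\frac{(1-2\delta)^2}{1-\zeta/2+3\delta}\cdot\frac sL\ge(1+3\delta)\frac sL
\end{equation}
for every $S$ of size $m$. By monotonicity, the same holds for all smaller sets.

\emph{The reduction.} The function $X\mapsto\tr X^{-1}$ is $(s+D)$-Lipschitz in operator norm on $\{X\succeq I\}$. So generating the vectors $v_{t,i}$ to polynomially many bits changes every $\tr X_S^{-1}$ by less than $\delta s/L$, and makes $A$ rational. Run the supposed algorithm, and accept if its output has $|S|\le m$ and $\tr X_S^{-1}\le(1+2\delta)s/L$. By \eqref{yes}, a yes instance is accepted with probability at least $0.6$. By \eqref{no2}, a no instance is accepted with probability at most $0.1$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. \hfill$\Box$

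\paragraph{Proof of part (b).}
Let $T$ be a uniformly random set of size $k$, and let $G$ be an independent $p\times N$ standard Gaussian matrix. Put
\[
A=\tau^2GG^T+k\diag(\one_T).
\]
Then $d(T)\ge k^2/(k+1)>k-1$, while $d(S)\le\operatorname{rank}A_S\le N+|S\cap T|$. A successful set must therefore have $|S\cap T|\ge k-N$.

After a known rescaling, the $N\times p$ data matrix is $\tau ZG^T+\sqrt k\,\Xi\diag(\one_T)$, where $Z$ and $\Xi$ are independent standard Gaussian matrices and $Z$ is $N\times N$. Given $(Z,T)$, the columns are independent, and the $i$th has law $\mathcal N(0,\tau^2ZZ^T+k\,1_{\{i\in T\}}I)$. Since $Z$ is almost surely invertible, this law approaches $\mathcal N(0,\tau^2ZZ^T)$ in total variation as $\tau\to\infty$. By dominated convergence, the joint law of $T$ and the data is within $o(1)$ in total variation of a law under which they are independent.

Under independence $E|S\cap T|\le mk/p$. By Markov's inequality, the success probability averaged over $(G,T)$ is at most $mk/(p(k-N))+o(1)$. The infimum over $\Lambda$ is at most this average, and letting $\tau\to\infty$ completes the proof. \hfill$\Box$

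\end{document}
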